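\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\clip}{clip}

\title{A Short Analysis of Discounted Online Mirror Descent\\
for Nonstationary Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
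\maketitle

\begin{abstract}
We revisit discounted online mirror descent (DOMD), the one-pass estimator with which \citet{lee2026} obtained dynamic regret $\Ot(c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4})$ and $\Ot(c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3})$ for nonstationary generalized linear bandits.
Both guarantees rest on a confidence bound that is proved through the mix loss of $d$-dimensional Gaussian distributions.
We give a two-page proof of that bound, for the same estimator and the same radius, which uses no mixture.
A likelihood ratio moves the expectation to the model that the learner currently holds, and under that model the mean of the squared gradient equals the Hessian.
The proof also removes the factor $d$ from the required regularization, and both regret bounds follow.
The original statement needs one correction: when the dispersion is below one, its hypotheses do not imply the self-concordance that it uses, and the bound can fail.
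Enlarging the constant $R$ repairs it.
So does assuming self-concordance outright, a variant that we cover by a separate scalar calculation.
\end{abstract}

\section{Introduction}

In a nonstationary generalized linear bandit (GLB), an action $x_t\in\RR^d$ earns a reward with mean $\mu(x_t^\top\theta_t^\star)$, where the link $\mu$ is known and the parameter $\theta_t^\star$ is unknown and moves over time.
Most algorithms for this problem refit a weighted maximum-likelihood estimator in every round \citep{faury2021,russac2021,wang2023}.
\citet{lee2026} showed that refitting is unnecessary.
Their algorithm, \texttt{DOMD-GLB}, takes a single discounted mirror-descent step per round and stores one vector and one matrix.

The core of their paper is a confidence ellipsoid whose radius does not involve $1/c_\mu$, the inverse of the smallest slope of $\mu$.
Its proof extends the stationary analysis of \citet{zhang2025}, which places a Gaussian distribution around each iterate and compares the learner with the resulting mixture (see Table~\ref{tab:proofs}).
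The algorithm never uses these Gaussians, so one may ask:
\begin{center}
\textit{Can the confidence bound be proved from the iterates alone?}
\end{center}
We show that it can, with no loss in the constants.

\paragraph{Technical difficulties.}
The usual analysis of a Newton-type step \citep{hazan2007} pays for a squared gradient in each round, while the log-determinant potential grows by a Hessian.
Under the true reward distribution these two quantities are not comparable.
If the current iterate lies where $\mu$ is flat and the true parameter does not, their ratio can be of order $1/c_\mu$.
The mix loss is a way to avoid this comparison.

Our observation is that the comparison need not be made under the true distribution.
The one-step inequality for mirror descent contains the loss difference $\ell_t(\theta_t^\star)-\ell_t(\theta_t)$.
Its exponential is the likelihood ratio of the learner's model to the true one.
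If the squared gradient stays in the same exponential as this difference, it is averaged under the \emph{learner's} model, where its mean is exactly the Hessian.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the confidence bound. Both also use the one-step mirror-descent inequality and Hoeffding's lemma.}
\label{tab:proofs}
\smallskip
\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
 & \citet{lee2026} & This work (Theorem~\ref{thm:conf})\\
\midrule
Intermediate predictor & Gaussian mixture over $\RR^d$ & The iterate $\theta_t$\\
Cost of the update & Variational formula, Gaussian KL divergence, exponential upper bound on a Bregman divergence, exponential and fourth Gaussian moments & The variance of an exponential family is the second derivative of its log-partition function\\
Discounting & Separate arguments for the error, the determinant and two deviation terms & One convex potential\\
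Second condition on $\lambda$ & $\lambda\ge 48\eta dR^2/7$ & $\lambda\ge2\eta R^2$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.}
The algorithm and the form of all three theorems are due to \citet{lee2026}. We add the following.
\begin{itemize}
\item We prove the confidence bound (Theorem~\ref{thm:conf}) with the mix-loss analysis replaced by one change of measure (Lemma~\ref{lem:key}). The radius is unchanged, and the condition on $\lambda$ no longer depends on $d$.
\item We derive the drifting and piecewise-stationary regret bounds (Theorems~\ref{thm:drift} and~\ref{thm:piece}) from a single inequality.
\item We show that the confidence bound, as originally stated, can fail for dispersion below one. We also prove it in every case where the self-concordance inequality used in the original proof is true (Proposition~\ref{prop:scale}).
\end{itemize}

\section{Related Works}

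\paragraph{Nonstationary parametric bandits.}
Exponential discounting was analyzed for linear bandits by \citet{russac2019} and for GLBs by \citet{faury2021}, \citet{russac2021} and \citet{wang2023}.
The work closest to ours is \citet{lee2026}, and we keep several of its ideas: the treatment of drift by Taylor's theorem, Hoeffding's lemma and Minkowski's inequality; the use of Jensen's inequality and a union bound in place of a supermartingale; and the concavity of $\log\det$.
Our regret proofs are condensed versions of theirs, which follow the optimism argument of \citet{abbasi2011}.
All of these steps are proved again below.

\paragraph{Confidence bounds for one-pass estimators.}
The online Newton analysis of \citet{jun2017} is direct, but it pays for $1/c_\mu$.
For logistic rewards, \citet{faury2022} removed this factor with an auxiliary estimator fitted to both possible labels, a self-normalized concentration inequality, and a warm-up or test that keeps two curvatures comparable.
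\citet{zhang2023} and \citet{lee2025} used Gaussian-averaged predictions for multinomial models.
\citet{zhang2025} treated general GLBs through the mix loss \citep{vovk2001}, and later work reuses their argument \citep{shibukawa2026,lee2026}.
Our Lemma~\ref{lem:step} is the one-step inequality of this line of work, in the form given by \citet{lee2026}.
The quadratic lower bound inside it appears in \citet{abeille2021}.

\paragraph{Flattened plug-in predictors.}
Lemma~\ref{lem:key} produces a plug-in density multiplied by a normalized quadratic function of the residual.
Such ``squashed'' or ``flattened'' densities were introduced by \citet{grunwald2010} and \citet{kotlowski2010} to give sequential maximum-likelihood prediction the log-loss regret of a Bayesian mixture.
The idea that this density can stand in for a mixture is theirs.
We are not aware of an earlier use of it in a confidence bound for mirror descent.

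\section{Preliminaries}

\paragraph{Notations.}
We write $\|x\|_M^2=x^\top Mx$, and $\preceq$ is the positive semidefinite order.
For a horizon $T\ge2$, $\clip(a)$ is the point of $[1/T,1-1/T]$ nearest to $a$.

\subsection{Nonstationary Generalized Linear Bandit}

For $z\in\RR$, let $Q_z$ be the distribution with density $\exp\{(rz-m(z))/g\}$ with respect to a fixed base measure.
Here $g>0$ is the known dispersion, written $g(\tau)$ by \citet{lee2026}, and $\mu=m'$ is the mean.
In round $t$ the learner sees a set $\Xcal_t\subset\RR^d$, picks $x_t\in\Xcal_t$ and receives $r_t$.
Let $\Fcal_t$ contain everything that happens before $r_t$ is drawn, including $x_t$.
Given $\Fcal_t$, the reward has law $Q_{x_t^\top\theta_t^\star}$.
The path $(\theta_t^\star)$ is chosen obliviously, so we condition on it and regard it as deterministic.

\begin{assumption}[Boundedness]\label{as:bounded}
Every $\theta_t^\star$ lies in $\Theta=\{\theta:\|\theta\|_2\le S\}$, every action has $\|x\|_2\le1$, and $r_t\in[0,R]$ almost surely.
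\end{assumption}

\begin{assumption}[Bounded link function]\label{as:link}
On $[-S,S]$ we have $0<c_\mu\le\mu'\le k_\mu$.
\end{assumption}

\begin{assumption}[Scale]\label{as:scale}
Almost surely, $r_t/g\le R$.
\end{assumption}

The first two assumptions are those of \citet{lee2026}.
The third follows from the first whenever $g\ge1$, as for Bernoulli and binomial rewards.
For $g<1$ it excludes no model, since $R$ is only an upper bound and may be replaced by $R/g$.
Proposition~\ref{prop:scale} explains why some such condition is needed.

Put $y_t=r_t/g$, $\psi=m/g$ and $K=k_\mu/g$.
Then $\psi$ is the log-partition function of $y=r/g$.
Hence $\psi'(z)$, $\psi''(z)$ and $\psi'''(z)$ are the mean, the variance and the third central moment of $y$ under $Q_z$.
The laws $Q_z$ have the same null sets, so the bounds on the reward hold under all of them.

\begin{proposition}[Self-concordance; cf.\ Lemma 2.2 of \citealt{sawarni2024}]\label{prop:sc}
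Under Assumptions~\ref{as:bounded}--\ref{as:scale}, for all $z,z'\in\RR$,
\begin{equation}\label{eq:sc}
|\psi'''(z)|\le R\,\psi''(z)
\qquad\text{and}\qquad
\psi''(z')\le e^{R|z'-z|}\,\psi''(z).
\end{equation}
\end{proposition}
\begin{proof}
Since $|y-\psi'(z)|\le R$, the third central moment is at most $R$ times the variance in absolute value.
Integrating $|(\log\psi'')'|\le R$ gives the second inequality.
\end{proof}

\paragraph{Setting 1: Drifting environment.}
The measure of change is $P_T=\sum_{t<T}\|\theta_{t+1}^\star-\theta_t^\star\|_2$.

\paragraph{Setting 2: Piecewise-stationary environment.}
The measure of change is the number $\Gamma_T$ of indices $t<T$ with $\theta_{t+1}^\star\ne\theta_t^\star$.

\medskip\noindent
In both settings, with $x_t^\star\in\argmax_{x\in\Xcal_t}x^\top\theta_t^\star$, the dynamic regret is
\[
\Reg=\sum_{t=1}^T\Bigl(\mu\bigl((x_t^\star)^\top\theta_t^\star\bigr)-\mu\bigl(x_t^\top\theta_t^\star\bigr)\Bigr).
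\]

\section{Algorithm and Main Results}

We recall the estimator and state its confidence bound in Subsection~\ref{sec:domd}.
The action rule and the two regret bounds follow in Subsections~\ref{sec:action}--\ref{sec:piece}.

\subsection{Discounted Online Mirror Descent}\label{sec:domd}

Fix $\gamma\in(0,1)$ and $\lambda>0$, and let $\eta=1+RS$.
The loss of round $t$ is $\ell_t(\theta)=\psi(x_t^\top\theta)-y_tx_t^\top\theta$.
Starting from $\theta_1\in\Theta$ and $H_1=\lambda I_d$, the estimator of \citet{lee2026} computes
\begin{align}
A_t&=\gamma H_t+(1-\gamma)\lambda I_d,\notag\\
\theta_{t+1}&=\argmin_{\theta\in\Theta}\Bigl\{\langle\nabla\ell_t(\theta_t),\theta-\theta_t\rangle+\tfrac12\|\theta-\theta_t\|^2_{\nabla^2\ell_t(\theta_t)}+\tfrac1{2\eta}\|\theta-\theta_t\|_{A_t}^2\Bigr\},\label{eq:update}\\
H_{t+1}&=A_t+\psi''(x_t^\top\theta_{t+1})\,x_tx_t^\top.\notag
\end{align}
Thus $\lambda I_d\preceq A_t\preceq H_t$.
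The trace of $H_t$ is at most $\lambda d+K\sum_{s<t}\gamma^{t-1-s}$, so the AM--GM inequality gives
\begin{equation}\label{eq:L}
0\le\log\det(H_t/\lambda)\le L_t:=d\log\Bigl(1+\frac{k_\mu(1-\gamma^{t-1})}{\lambda dg(1-\gamma)}\Bigr).
\end{equation}

\begin{theorem}[Confidence bound]\label{thm:conf}
Suppose that Assumptions~\ref{as:bounded}--\ref{as:scale} hold and that $\lambda\ge\max\{6\eta Rk_\mu S/g,\;2\eta R^2\}$.
Let $\delta\in(0,1)$ and $\iota=\sqrt{2\eta k_\mu/g}$, and define
\begin{gather*}
\beta_t^2(\delta)=4\lambda S^2+2\eta\Bigl(1+\frac{R^2}{gk_\mu}\Bigr)\log\frac{\pi^2t^2}{3\delta}+2\eta\Bigl(3\eta+\frac12\Bigr)L_t,\\
\Wcal_t=\Bigl(\sum_{s=1}^{t-1}\gamma^{t-1-s}\|\theta_t^\star-\theta_s^\star\|_2^2\Bigr)^{1/2},
\qquad
\Vcal_t=\sum_{p=1}^{t-1}\gamma^{(t-1-p)/2}\sqrt{\frac{1-\gamma^p}{1-\gamma}}\,\|\theta_{p+1}^\star-\theta_p^\star\|_2.
\end{gather*}
Then, however the actions are chosen, with probability at least $1-\delta$,
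\[
\|\theta_t-\theta_t^\star\|_{H_t}\le\beta_t(\delta)+\iota\Wcal_t\le\beta_t(\delta)+\iota\Vcal_t
\qquad\text{for all }t\ge1.
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:conf}.}
The radius $\beta_t(\delta)+\iota\Vcal_t$ is exactly that of \citet{lee2026}.
Their condition on $\lambda$ has $48\eta dR^2/7$ in place of $2\eta R^2$, so it implies ours.

They do not state Assumption~\ref{as:scale}.
They take $|\mu''|\le R\mu'$ from \citet{sawarni2024}, whose model has $g=1$.
For general $g$, Assumption~\ref{as:bounded} yields only the constant $R/g$.
The next proposition, proved in Appendix~\ref{app:scale}, shows that the difference matters.
It also shows that we lose no case covered by the original proof.

\begin{proposition}[Dispersion below one]\label{prop:scale}
\textup{(i)} Under Assumptions~\ref{as:bounded} and~\ref{as:link} alone, the bound $\|\theta_2-\theta_2^\star\|_{H_2}\le\beta_2(\delta)+\iota\Vcal_2$ can fail with probability one, even when $\lambda$ meets the condition of \citet{lee2026}.
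\textup{(ii)} Theorems~\ref{thm:conf}--\ref{thm:piece} hold for every $g>0$ if Assumption~\ref{as:scale} is replaced by the hypothesis that $|\mu''|\le R\mu'$ on $\RR$.
\end{proposition}

\paragraph{Proof sketch of Theorem~\ref{thm:conf}.}
There are two ideas. The complete proof is in Appendix~\ref{app:conf}.

\paragraph{1) Learning does not increase the exponential moment of a potential.}
The potential is the squared error minus a multiple of $\log\det H_t$.
Write $z=x_t^\top\theta_t$ and $z^\star=x_t^\top\theta_t^\star$.
Apart from drift, the exponential of its rescaled increment is at most
\[
\frac{dQ_z}{dQ_{z^\star}}(r_t)\cdot\frac{1+\omega\,(y_t-\psi'(z))^2}{1+\omega\,\psi''(z)}
\]
for an $\Fcal_t$-measurable $\omega\ge0$.
The numerator comes from the gradient step and the denominator from the determinant.
The product has conditional mean one, because $\psi''(z)$ is the variance under $Q_z$.

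\paragraph{2) Forgetting contracts the potential.}
The potential is convex in the matrix and is normalized to be nonpositive at $\lambda I_d$.
Its value at $A_t=\gamma H_t+(1-\gamma)\lambda I_d$ is therefore at most $\gamma$ times its value at $H_t$.
Induction and Markov's inequality finish the proof.

\subsection{Action Selection}\label{sec:action}

In each round, \texttt{DOMD-GLB} plays
\begin{equation}\label{eq:ucb}
x_t\in\argmax_{x\in\Xcal_t}\bigl\{x^\top\theta_t+\beta_t(\delta)\|x\|_{H_t^{-1}}\bigr\}
\end{equation}
and then applies~\eqref{eq:update}.
In the next two theorems we follow the conventions of \citet{lee2026}: $\Ot$ hides logarithms and the dependence on $R$, $S$ and $g$, and $\beta_T(\delta)$ is counted as $\Ot(\sqrt d)$.
Lemma~\ref{lem:regret} gives explicit constants.

\subsection{Dynamic Regret Bound under Drifting Setting}\label{sec:drift}

\begin{theorem}\label{thm:drift}
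Suppose that Assumptions~\ref{as:bounded}--\ref{as:scale} hold.
Let $T\ge2$, $\gamma\in[1/T,1)$ and $\lambda=\max\{6\eta Rk_\mu S/g,\;48\eta dR^2/7,\;c_\mu/g\}$.
With probability at least $1-\delta$, \texttt{DOMD-GLB} has
\[
\Reg=\Ot\Bigl(\frac{k_\mu}{\sqrt{c_\mu}}d\sqrt T+\frac{k_\mu}{\sqrt{c_\mu}}dT\sqrt{1-\gamma}+\frac{k_\mu^{3/2}}{\sqrt{c_\mu}}\frac{P_T}{(1-\gamma)^{3/2}}\Bigr).
\]
If $\gamma=1-\clip(\varepsilon_0)$ with $\varepsilon_0=\bigl(\sqrt{k_\mu}P_T/(dT)\bigr)^{1/2}$, this becomes
\[
\Reg=\begin{cases}
\Ot\bigl(k_\mu c_\mu^{-1/2}d\sqrt T\bigr),&\varepsilon_0<1/T,\\[2pt]
\Ot\bigl(k_\mu^{9/8}c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}\bigr),&1/T\le\varepsilon_0\le1-1/T,\\[2pt]
\Ot\bigl(k_\mu^{3/2}c_\mu^{-1/2}P_T\bigr),&\varepsilon_0>1-1/T.
\end{cases}
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:drift}.}
The parameters, rates and three regimes agree with those of \citet{lee2026}.
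We keep their $\lambda$ so that the algorithm is the same, although the proof also works with $2\eta R^2$ as the middle term.
See Appendix~\ref{app:drift}.

\subsection{Dynamic Regret Bound under Piecewise-Stationary Setting}\label{sec:piece}

\begin{theorem}\label{thm:piece}
Under the hypotheses of Theorem~\ref{thm:drift}, with probability at least $1-\delta$,
\[
\Reg=\Ot\Bigl(\frac{k_\mu}{\sqrt{c_\mu}}d\sqrt T+\frac{k_\mu}{\sqrt{c_\mu}}dT\sqrt{1-\gamma}+\frac{\Gamma_T}{1-\gamma}\Bigr).
\]
If $\gamma=1-\clip(\varepsilon_0)$ with $\varepsilon_0=\bigl(\sqrt{c_\mu}\,\Gamma_T/(k_\mu dT)\bigr)^{2/3}$, this becomes
\[
\Reg=\begin{cases}
\Ot\bigl(k_\mu c_\mu^{-1/2}d\sqrt T\bigr),&\varepsilon_0<1/T,\\[2pt]
\Ot\bigl(k_\mu^{2/3}c_\mu^{-1/3}d^{2/3}\Gamma_T^{1/3}T^{2/3}\bigr),&1/T\le\varepsilon_0\le1-1/T,\\[2pt]
\Ot(\Gamma_T),&\varepsilon_0>1-1/T.
\end{cases}
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:piece}.}
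This is again the guarantee of \citet{lee2026}.
Working with $\Wcal_t$ shortens the proof, because the terms of $\Wcal_t$ since the last change are zero.
See Appendix~\ref{app:piece}.

\section{Conclusion}

The radius of the DOMD ellipsoid is free of $1/c_\mu$ because the squared gradient is averaged under the learner's own model, where its mean is the Hessian.
With this fact, the mixture can be removed from the analysis, and discounting costs one use of convexity.
The argument needs bounded rewards to keep each step short.
It therefore does not replace the analysis of \citet{zhang2025} for Gaussian or Poisson rewards.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

We deduce the theorem from two facts about a single round (Subsection~\ref{app:main}) and then prove those facts (Subsection~\ref{app:lemmas}).
Throughout, $C=3\eta+\frac12$.

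\subsection{Main Proof of Theorem~\ref{thm:conf}}\label{app:main}

\begin{lemma}[One-step inequality]\label{lem:step}
For all $s\ge1$ and $u\in\Theta$,
\[
\|\theta_{s+1}-u\|_{H_{s+1}}^2-\|\theta_s-u\|_{A_s}^2
\le2\eta\bigl(\ell_s(u)-\ell_s(\theta_{s+1})\bigr)-\tfrac23\|\theta_{s+1}-\theta_s\|_{A_s}^2.
\]
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:key}
For all $s\ge1$ we have $\EE[e^{Z_s}\mid\Fcal_s]\le1$, where
\[
Z_s=\ell_s(\theta_s^\star)-\ell_s(\theta_{s+1})-\frac{\|\theta_{s+1}-\theta_s\|_{A_s}^2}{3\eta}-C\log\frac{\det H_{s+1}}{\det A_s}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
The case $t=1$ holds because $\Theta$ has diameter $2S$.
Fix $t\ge2$ and put
\[
u=\theta_t^\star,\qquad a_s=x_s^\top(u-\theta_s^\star),\qquad Y_s=\ell_s(u)-\ell_s(\theta_s^\star)-Ka_s^2.
\]
Since $u$ is deterministic, $a_s$ is $\Fcal_s$-measurable.

\emph{i) The potential.}
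For $\theta\in\Theta$ and positive definite $H$, let
\[
\Psi(\theta,H)=\|\theta-u\|_H^2-4\lambda S^2-2\eta C\log\det(H/\lambda).
\]
This function is convex in $H$ and nonpositive at $H=\lambda I_d$, so $\Psi(\theta_s,A_s)\le\gamma\Psi(\theta_s,H_s)$.
As $\iota^2=2\eta K$, Lemma~\ref{lem:step} says that
$\Psi(\theta_{s+1},H_{s+1})\le\Psi(\theta_s,A_s)+2\eta(Z_s+Y_s)+\iota^2a_s^2$.
Hence the $\Fcal_s$-measurable variables $\Phi_s=\Psi(\theta_s,H_s)-\iota^2\sum_{j<s}\gamma^{s-1-j}a_j^2$ satisfy
\begin{equation}\label{eq:rec}
\Phi_1\le0,\qquad\Phi_{s+1}\le\gamma\Phi_s+2\eta(Z_s+Y_s).
\end{equation}

\emph{ii) The increments.}
Taylor's theorem and $\psi''\le K$ on $[-S,S]$ give
\[
Y_s\le-\bigl(y_s-\EE[y_s\mid\Fcal_s]\bigr)a_s-\tfrac12Ka_s^2.
\]
Hoeffding's lemma \citep{hoeffding1963} states that a centered variable $\xi$ with values in an interval of length $l$ has $\EE e^{\nu\xi}\le e^{\nu^2l^2/8}$ for all $\nu\in\RR$.
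We apply it with $l=R/g$.
For $b=R^2/(4gk_\mu)$ it yields
\[
\EE[e^{Y_s/b}\mid\Fcal_s]\le\exp\Bigl(\frac{R^2a_s^2}{8g^2b^2}-\frac{Ka_s^2}{2b}\Bigr)=1.
\]
By convexity of the exponential and Lemma~\ref{lem:key},
\begin{equation}\label{eq:inc}
\EE\bigl[e^{(Z_s+Y_s)/(1+b)}\bigm|\Fcal_s\bigr]\le\frac{\EE[e^{Z_s}\mid\Fcal_s]+b\,\EE[e^{Y_s/b}\mid\Fcal_s]}{1+b}\le1.
\end{equation}

\emph{iii) Induction.}
Let $\kappa=2\eta(1+b)$.
By~\eqref{eq:rec}, \eqref{eq:inc} and Jensen's inequality,
\[
\EE e^{\Phi_{s+1}/\kappa}\le\EE e^{\gamma\Phi_s/\kappa}\le\bigl(\EE e^{\Phi_s/\kappa}\bigr)^\gamma,
\]
so $\EE e^{\Phi_t/\kappa}\le1$.
By Markov's inequality, $\Phi_t\le\kappa\log(t^2/\delta)$ outside an event of probability at most $\delta/t^2$.
When this bound holds, \eqref{eq:L} and $|a_s|\le\|\theta_t^\star-\theta_s^\star\|_2$ give
\[
\|\theta_t-\theta_t^\star\|_{H_t}^2\le4\lambda S^2+\kappa\log\frac{t^2}{\delta}+2\eta CL_t+\iota^2\Wcal_t^2\le\beta_t^2(\delta)+\iota^2\Wcal_t^2.
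\]
The failure probabilities over $t\ge2$ sum to less than $\delta$.
Finally, insert $\|\theta_t^\star-\theta_s^\star\|_2\le\sum_{p=s}^{t-1}\|\theta_{p+1}^\star-\theta_p^\star\|_2$ into $\Wcal_t$.
Minkowski's inequality gives
\[
\Wcal_t\le\sum_{p=1}^{t-1}\|\theta_{p+1}^\star-\theta_p^\star\|_2\Bigl(\sum_{s=1}^p\gamma^{t-1-s}\Bigr)^{1/2}=\Vcal_t.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas for Theorem~\ref{thm:conf}}\label{app:lemmas}

Fix a round $s$ and let $f(a)=\psi(a)-y_sa$, so that $\ell_s(\theta)=f(x_s^\top\theta)$.
Let $z$, $z^+$, $z^\star$ and $v$ be the inner products of $x_s$ with $\theta_s$, $\theta_{s+1}$, $\theta_s^\star$ and $u$.
All four lie in $[-S,S]$.
Put
\[
\Delta=z^+-z,\qquad n=\|\theta_{s+1}-\theta_s\|_{A_s},\qquad w=\|x_s\|_{A_s^{-1}}^2,\qquad G=f'(z)=\psi'(z)-y_s.
\]
We have $w\le1/\lambda$, and the Cauchy--Schwarz inequality gives $\Delta^2\le wn^2\le n^2/\lambda$.

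\subsubsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
The optimality condition for~\eqref{eq:update} is
\[
\bigl\langle\eta\,(G+\psi''(z)\Delta)\,x_s+A_s(\theta_{s+1}-\theta_s),\;u-\theta_{s+1}\bigr\rangle\ge0.
\]
After expanding $\|\theta_s-u\|_{A_s}^2$ around $\theta_{s+1}$, it reads
\begin{equation}\label{eq:opt}
\|\theta_{s+1}-u\|_{A_s}^2-\|\theta_s-u\|_{A_s}^2+n^2\le2\eta\bigl(G+\psi''(z)\Delta\bigr)(v-z^+).
\end{equation}
By~\eqref{eq:sc}, $|\psi'''|\le RK$ on $[-S,S]$, so $G+\psi''(z)\Delta$ is within $RK\Delta^2/2$ of $f'(z^+)$.
Since $|v-z^+|\le2S$ and $\lambda\ge6\eta RKS$, the right side of~\eqref{eq:opt} is at most
\[
2\eta f'(z^+)(v-z^+)+2\eta RKS\Delta^2\le2\eta f'(z^+)(v-z^+)+n^2/3.
\]
Next, $q(\nu)=\psi''(z^++\nu(v-z^+))$ satisfies $|q'|\le2RSq$ by~\eqref{eq:sc}. Therefore
\[
q(0)=-\int_0^1\bigl((1-\nu)^2q(\nu)\bigr)'\,d\nu\le(2+2RS)\int_0^1(1-\nu)q(\nu)\,d\nu.
\]
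As $2+2RS=2\eta$, Taylor's formula with integral remainder gives
\[
2\eta f'(z^+)(v-z^+)\le2\eta\bigl(f(v)-f(z^+)\bigr)-\psi''(z^+)(v-z^+)^2.
\]
Substitute these bounds into~\eqref{eq:opt} and use
$\|\theta_{s+1}-u\|_{A_s}^2+\psi''(z^+)(v-z^+)^2=\|\theta_{s+1}-u\|_{H_{s+1}}^2$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $\omega=3\eta w/2$.
Assumption~\ref{as:scale} gives $|G|\le R$, and then $\lambda\ge2\eta R^2$ gives $\omega G^2\le3/4$.

\emph{i) The gradient step.}
We use convexity of $f$, maximize a quadratic in $n$, and apply $e^a\le1+2a$ on $[0,1]$:
\[
f(z)-f(z^+)-\frac{n^2}{3\eta}\le|G|\sqrt w\,n-\frac{n^2}{3\eta}\le\frac{\omega G^2}{2}\le\log(1+\omega G^2).
\]

\emph{ii) The determinant.}
Taking $u=\theta_s$ in~\eqref{eq:opt} gives $n^2\le\eta|G||\Delta|$.
Since $\lambda\Delta^2\le n^2$, we get $R|\Delta|\le\eta R^2/\lambda\le1/2$.
So $\psi''(z)\le2\psi''(z^+)$ by~\eqref{eq:sc}, and Bernoulli's inequality yields
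\[
\Bigl(\frac{\det H_{s+1}}{\det A_s}\Bigr)^C=\bigl(1+w\psi''(z^+)\bigr)^C\ge1+3\eta w\psi''(z^+)\ge1+\omega\psi''(z).
\]

\emph{iii) The expectation.}
The two displays combine to
\[
e^{Z_s}\le e^{f(z^\star)-f(z)}\,\frac{1+\omega G^2}{1+\omega\psi''(z)}.
\]
The first factor is $(dQ_z/dQ_{z^\star})(r_s)$.
Given $\Fcal_s$, the numbers $z$ and $\omega$ are fixed and $r_s\sim Q_{z^\star}$. Hence
\[
\EE[e^{Z_s}\mid\Fcal_s]\le\frac{1+\omega\,\EE_{Q_z}\bigl[(y-\psi'(z))^2\bigr]}{1+\omega\psi''(z)}=1.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

\subsection{Main Proof of Theorem~\ref{thm:drift}}

The following two lemmas serve both settings.

\begin{lemma}[Regret decomposition]\label{lem:regret}
If $\lambda\ge c_\mu/g$, then on the event of Theorem~\ref{thm:conf},
\[
\Reg\le2k_\mu\beta_T(\delta)\sqrt{\frac{2g}{c_\mu}\,T\bigl(1+(1-\gamma)T\bigr)L_{T+1}}
+\sum_{t=1}^T\min\Bigl\{R,\frac{2k_\mu\iota}{\sqrt\lambda}\Wcal_t\Bigr\}.
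\]
\end{lemma}

\begin{lemma}[Tuning]\label{lem:tune}
Let $U>0$, $B\ge0$ and $q\in\{1,3/2\}$.
Put $\varepsilon_0=(B/U)^{1/(q+1/2)}$ and $\varepsilon=\clip(\varepsilon_0)$.
Then $U/\sqrt T+U\sqrt\varepsilon+B\varepsilon^{-q}$ is at most $3U/\sqrt T$, $3U\sqrt{\varepsilon_0}$ or $9B$, according as $\varepsilon_0$ lies below, in or above $[1/T,1-1/T]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Let $U=k_\mu dT/\sqrt{c_\mu}$.
Since $L_{T+1}\le d\log(1+KT/(\lambda d))$, the first term in Lemma~\ref{lem:regret} is $\Ot(U/\sqrt T+U\sqrt{1-\gamma})$.
For the second, $\iota/\sqrt\lambda\le\sqrt{2\eta k_\mu/c_\mu}$, and summing a geometric series for each increment of the path gives
\[
\sum_{t=1}^T\Wcal_t\le\sum_{t=1}^T\Vcal_t\le\frac{P_T}{\sqrt{1-\gamma}\,(1-\sqrt\gamma)}\le\frac{2P_T}{(1-\gamma)^{3/2}}.
\]
This proves the bound for general $\gamma$.
The tuned bound is Lemma~\ref{lem:tune} with $\varepsilon=1-\gamma$, $q=3/2$ and $B=k_\mu^{3/2}P_T/\sqrt{c_\mu}$.
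\end{proof}

\subsection{Proofs of Lemmas for Theorem~\ref{thm:drift}}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
On the event of Theorem~\ref{thm:conf}, every $x\in\Xcal_t$ satisfies
$|x^\top(\theta_t-\theta_t^\star)|\le\beta_t(\delta)\|x\|_{H_t^{-1}}+\iota\Wcal_t/\sqrt\lambda$.
Applying this to $x_t^\star$ and $x_t$ and using~\eqref{eq:ucb}, we get
\[
(x_t^\star-x_t)^\top\theta_t^\star\le2\beta_t(\delta)\|x_t\|_{H_t^{-1}}+2\iota\Wcal_t/\sqrt\lambda.
\]
The link is $k_\mu$-Lipschitz on $[-S,S]$ with values in $[0,R]$, and $\beta_t(\delta)\le\beta_T(\delta)$.
So round $t$ costs at most $2k_\mu\beta_T(\delta)\|x_t\|_{H_t^{-1}}+\min\{R,2k_\mu\iota\Wcal_t/\sqrt\lambda\}$.

Let $\Lambda_t=\log\det(H_t/\lambda)$ and $e_t=(c_\mu/g)\|x_t\|^2_{H_t^{-1}}\in[0,1]$.
From $A_t\preceq H_t$ and then the concavity of $\log\det$,
\[
\frac{e_t}{2}\le\log(1+e_t)\le\log\frac{\det H_{t+1}}{\det A_t}\le\Lambda_{t+1}-\gamma\Lambda_t.
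\]
The right sides sum to $\Lambda_{T+1}+(1-\gamma)\sum_{t\le T}\Lambda_t$, which is at most $(1+(1-\gamma)T)L_{T+1}$ by~\eqref{eq:L}.
The Cauchy--Schwarz inequality now bounds $\sum_t\|x_t\|_{H_t^{-1}}$ as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
The first term is at most the second, since $\varepsilon\ge1/T$.
The third is at most the second exactly when $\varepsilon\ge\varepsilon_0$, which settles the first two cases.
In the last case the third term is the largest and $\varepsilon\ge1/2$, so the sum is at most $3\cdot2^{3/2}B\le9B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:piece}}\label{app:piece}

\begin{proof}
Only the sum in Lemma~\ref{lem:regret} needs a new estimate.
It vanishes if $\Gamma_T=0$, so assume $\Gamma_T\ge1$.
Let
\[
N=2+\frac{4k_\mu\iota ST^{3/2}}{\sqrt\lambda},\qquad D=\Bigl\lceil\frac{2\log N}{1-\gamma}\Bigr\rceil,
\]
so that $\gamma^{D/2}\le1/N$.
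At most $\Gamma_TD$ rounds $t$ have $\theta_{p+1}^\star\ne\theta_p^\star$ for some $p\in[t-D,t-1]$, and each contributes at most $R$.
In any other round, the terms of $\Wcal_t^2$ with $s\ge t-D$ vanish.
Then $\Wcal_t^2\le4S^2T\gamma^D$, and the round contributes at most $1/T$.
The sum is thus at most $R\Gamma_TD+1=\Ot(\Gamma_T/(1-\gamma))$.
The tuned bound is Lemma~\ref{lem:tune} with $U=k_\mu dT/\sqrt{c_\mu}$, $q=1$ and $B=\Gamma_T$.
\end{proof}

\section{Proof of Proposition~\ref{prop:scale}}\label{app:scale}

This appendix concerns only the case where $g<1$ and Assumption~\ref{as:scale} fails.
The preceding proofs do not depend on it.

\begin{proof}[Proof of (i)]
Take $d=1$, $\Xcal_t=\{1\}$, $R=1$, $S=1/100$, $\theta_1=0$ and $\theta_t^\star=S$ for all $t$, so that $\Vcal_2=0$.
Let the rewards lie in $\{0,1\}$, with $m(z)=g\log(1+e^{z/g})$.
Then $\mu(z)=\sigma(z/g)$ for the logistic function $\sigma$, and Assumptions~\ref{as:bounded} and~\ref{as:link} hold with $k_\mu=1/(4g)$.
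Let $\lambda=6\eta Rk_\mu S/g=3\eta S/(2g^2)$, which exceeds $48\eta/7$ for small $g$.

Fix $\gamma$ and $\delta$, and let $g\to0$.
Neither $R^2/(gk_\mu)$ nor $L_2$ depends on $g$, so
\[
g^2\beta_2^2(\delta)\to6\eta S^3=0.0606\,S^2.
\]
For either reward, $|\theta_2|\le|\ell_1'(0)|/\ell_1''(0)=2g$.
Hence $H_2\ge\sigma'(2)/g^2>0.1/g^2$, and for $g<S/2$,
\[
g^2\|\theta_2-\theta_2^\star\|_{H_2}^2\ge0.1\,(S-2g)^2\to0.1\,S^2.
\]
The bound therefore fails surely once $g$ is small enough.
\end{proof}

\begin{proof}[Proof of (ii)]
The new hypothesis gives~\eqref{eq:sc} directly.
The only other use of Assumption~\ref{as:scale} was the bound $|G|\le R$ in Lemma~\ref{lem:key}, so it suffices to prove that lemma again.
Here we do use a mixture, in a scalar form of the argument of \citet{zhang2025}.

Keep the notation of Subsection~\ref{app:lemmas}.
If $x_s=0$ then $Z_s\le0$, so assume $w>0$.
Let $\xi\sim\mathcal N(0,\omega)$ with $\omega=3\eta w/2$, and let $M=\EE_\xi\,e^{f(z^\star)-f(z+\xi)}$.
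This is an average of likelihood ratios, so $\EE[M\mid\Fcal_s]=1$.
We show that $Z_s\le\log M$.

Put $h=\psi''(z^+)$ and $\rho=(1+wh)^{-1/2}\le1$.
The substitution $\xi\mapsto\Delta+\rho\xi$ in the Gaussian integral, followed by Jensen's inequality, gives
\begin{align*}
\log M&=\log\rho+\log\EE_\xi\exp\Bigl(f(z^\star)-f(z^++\rho\xi)-\frac{(\Delta+\rho\xi)^2-\xi^2}{2\omega}\Bigr)\\
&\ge\log\rho+f(z^\star)-\EE_\xi f(z^++\rho\xi)-\frac{\Delta^2}{2\omega}.
\end{align*}
Integrating the second inequality in~\eqref{eq:sc} twice, we have for all $a\in\RR$
\[
f(z^++a)-f(z^+)-f'(z^+)a\le\frac h{R^2}\bigl(e^{R|a|}-1-R|a|\bigr)\le\frac{2h}{R^2}\bigl(\cosh(Ra)-1\bigr).
\]
Take $a=\rho\xi$ and average. Since $R^2\omega\le3/4$,
\[
\EE_\xi f(z^++\rho\xi)-f(z^+)\le\frac{2h}{R^2}\bigl(e^{R^2\rho^2\omega/2}-1\bigr)\le2h\rho^2\omega=\frac{3\eta wh}{1+wh}\le3\eta\log(1+wh).
\]
Finally, $\Delta^2/(2\omega)\le n^2/(3\eta)$ and $\log\rho=-\frac12\log(1+wh)$. Therefore
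\[
\log M\ge f(z^\star)-f(z^+)-\frac{n^2}{3\eta}-C\log(1+wh)=Z_s.\qedhere
\]
\end{proof}

\end{document}
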